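# iSHA Revisited: A Short Proof and the Sharp Constant for Incremental Successive Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental successive halving (iSHA) resumes a finished run of successive halving with more arms and a larger maximum budget. Its main guarantee states that iSHA and its discarding and preserving variants return an arm within $\epsilon/2$ of the best one, once the budget reaches an explicit threshold. This note gives one short, self-contained argument for all three. For the discarding variant, it proves the guarantee as stated. For iSHA and the preserving variant, the stated guarantee is false. The argument gives $\epsilon$ at the same threshold, and an example shows that this constant is optimal. The same argument proves the full $\epsilon/2$ guarantee for all three when learning curves are non-increasing. For arbitrary curves, it does so after a one-line change to iSHA that needs no additional pulls.

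## 1 Introduction

Successive halving (SHA) tunes hyperparameters by evaluating many configurations cheaply and giving further resources only to the leading ones. The manuscript *iSHA: Incremental Successive Halving for Hyperparameter Optimization with Budget Constraints*, cited below as [S], studies how to resume such a run when its maximum budget proves too small. Its main result, Theorem 6.4, asserts that a budget of at least $z_{\mathrm{iSHA}}$ yields an $\epsilon/2$-optimal arm.

The proof in [S] follows the best arm through all rungs, using sums of indicators and several case distinctions. It treats the two variants separately by appealing to the analysis of Hyperband. Most of this can be avoided by examining a single arm at a single rung: the worst arm selected at the moment the best arm is eliminated.

The shorter argument also exposes an error. Arms promoted in the earlier run stay in the race without having beaten the best arm, and one of them may win. **The theorem as printed is false for two of its three algorithms, so it cannot be proved at full strength for them.** For these two, I prove the bound with the best possible constant.

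**Contributions.**

- A one-paragraph proof of the $\epsilon/2$ guarantee at the original threshold. It covers the discarding variant and a repaired iSHA that uses no more pulls than iSHA.
- An exchange argument showing that iSHA and its preserving variant lose only one further comparison, however many rungs there are. This gives $\epsilon$ in general and $\epsilon/2$ for non-increasing learning curves.
- A counterexample to the printed statement, which also shows that $\epsilon$ is sharp.

## 2 Hyperparameter Optimization

Configurations are modeled as arms $i\in[n]=\{1,\dots,n\}$, with $n\ge2$. After $t\ge1$ pulls, arm $i$ has loss $\ell_{i,t}$. As in Section 2 of [S], there is a maximum resource $R\in\mathbb N\cup\{\infty\}$, and the quality of an arm is $\nu_i=\lim_{t\to R}\ell_{i,t}$. For finite $R$, this means that we put $\ell_{i,t}=\nu_i$ for $t\ge R$. Number the arms so that $\nu_1\le\dots\le\nu_n$, and write $\Delta_i=\nu_i-\nu_1$.

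Let $\gamma(t)\ge\max_i|\ell_{i,t}-\nu_i|$, and let $\gamma^{-1}(x)$ be the least $t\ge1$ such that $\gamma(u)\le x$ for all $u\ge t$. We may take $\gamma(t)=0$ for $t\ge R$, since this leaves $\min\{R,\gamma^{-1}(x)\}$ unchanged.

## 3 Successive Halving

Fix an integer $\eta\ge2$ and rungs $k=0,\dots,s$ with resources $r_0\le\dots\le r_s$. The proofs in [S] use $r_k=R\eta^{k-s}$.

Write $a\prec_k b$, and say that $a$ *beats* $b$ at rung $k$, if $a$ precedes $b$ when the arms are sorted by increasing $\ell_{\cdot,r_k}$. All runs use the same order at a given rung. Arm 1 wins its ties, as is implicit in the proof in [S]; arbitrary tie-breaking is discussed in Appendix A.1. By the definition of $\gamma$,

$$
a\prec_k b\quad\Longrightarrow\quad \nu_a-\nu_b\le2\gamma(r_k),\qquad\text{with strict inequality if } b=1. \tag{1}
$$

Put $n_k=\lfloor n/\eta^k\rfloor$. SHA starts with all arms and passes the first $n_{k+1}$ arms of rung $k$, in the order $\prec_k$, to rung $k+1$.

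## 4 Related Work

SHA is due to Karnin et al. (2013). Jamieson & Talwalkar (2016) analyzed it in the non-stochastic setting. The comparison (1), the form of the threshold, and the idea of testing the budget against an arm whose index exceeds the number of survivors come from their Theorem 1 and its proof. Li et al. (2018) added the truncation at $\epsilon/4$ and the observation that the survivors are $\epsilon/2$-optimal once the best arm is eliminated. Step 1 in Appendix A.1 condenses these ideas. It needs neither indicator sums nor a case analysis carried across the rungs.

The three incremental algorithms and the $\epsilon/2$ statement already appear in Brandt et al. (2023) under the name of iterative deepening. iSHA is also presented by Brandt et al. (2024). I have not compared the wording of that version, and the numbered references to iSHA results below are to [S].

Theorem 4 of Jamieson & Talwalkar (2016) bounds the final gap by charging one comparison error per rung. Applied here, that accounting would lose a factor growing with $s$, which the exchange argument in Step 2 avoids. I know of no earlier source for that argument or for the counterexample.

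## 5 Incremental Successive Halving

An earlier SHA run has processed a set $C_0\subseteq[n]$ of $\tilde n$ arms. Put $\tilde n_k=\lfloor\tilde n/\eta^k\rfloor$ and $q_k=n_k-\tilde n_k$. For $k<s$, the set $C_{k+1}$ consists of the first $\tilde n_{k+1}$ arms of $C_k$ under $\prec_k$. Finally, $C_{s+1}=\emptyset$.

At rung $k$, the resumed run selects the first few arms of a *pool* $P_k$ under $\prec_k$. The selected arms form $S_{k+1}$. At the last rung, it selects and returns a single arm, so that $S_{s+1}=\{\hat\imath\}$.

| Algorithm | $S_0$ | Pool $P_k$ | Size of $S_{k+1}$, $k<s$ |
|---|---|---|---|
| iSHA ([S], Algorithm 1) | $[n]\setminus C_0$ | $(S_k\cup C_k)\setminus C_{k+1}$ | $q_{k+1}$ |
| d-iSHA ([S], Algorithm 3) | $[n]$ | $S_k$ | $n_{k+1}$ |
| p-iSHA ([S], Algorithm 4) | $[n]$ | $S_k\cup C_k$ | $n_{k+1}$ |
| nested iSHA (this note) | $[n]\setminus C_0$ | $[n]$ if $k=0$, else $S_k$ | $q_{k+1}$ |

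The discarding variant d-iSHA makes the same selections as SHA. Nested iSHA differs from iSHA only in its pool. It needs at most $q_k$ new evaluations at rung $k$, so it uses no more pulls than iSHA.

Let $A_k$ be the set of arms *alive* at rung $k$. Thus $A_0=[n]$, and for $k\ge1$ we have $A_k=S_k\cup C_k$ for iSHA and p-iSHA, and $A_k=S_k$ for the other two. In all four cases,

$$
[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_{s+1}=\{\hat\imath\},\qquad A_k\setminus A_{k+1}\subseteq P_k\setminus S_{k+1}. \tag{2}
$$

## 6 Theoretical Results

The guarantee is stated first, followed by its sharpness. Algorithm 1 of [S] does not take the total budget $B$ as an input, so the meaning of running it with budget $B$ has to be made explicit.

**Assumption 1** (Run with Budget $B$)**.**

- (a) The top rung has room for an arm: $q_s\ge1$. For d-iSHA, $n_s\ge1$ suffices.
- (b) The run is complete: $r_s\ge R$ or $\lfloor n/\eta^{s+1}\rfloor\le1$.
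- (c) For $k=0,\dots,s$,
$$r_k\ge\min\Big\{R,\ \frac{B}{|S_k|\lceil\log_\eta n\rceil}-1\Big\}.$$

These conditions come from [S]. Under its standing assumption $n=\eta\tilde n$, which is not needed here, (a) says that the top rung is nonempty. Condition (b) holds for its schedule, where $r_s=R$. Condition (c), without the cap at $R$, is the inequality on which Step 2 of its proof rests. For the two variants, it is the usual SHA allocation.

### 6.1 Theoretical Analysis of Incremental Successive Halving

For $\epsilon>0$, define

$$
\tau_i=\min\Big\{R,\ \gamma^{-1}\Big(\max\Big\{\frac\epsilon4,\frac{\Delta_i}2\Big\}\Big)\Big\},
\qquad
z(\epsilon)=\eta\lceil\log_\eta n\rceil\max_{i=2,\dots,n} i\,(1+\tau_i).
$$

This is exactly the threshold $z_{\mathrm{iSHA}}$ of [S]. The following theorem is proved in Appendix A.1.

**Theorem 2** (Sufficient Budget)**.** *In a run with budget $B\ge z(\epsilon)$, the returned arm satisfies*

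1. *$\nu_{\hat\imath}-\nu_1<\epsilon/2$ for d-iSHA and nested iSHA;*
2. *$\nu_{\hat\imath}-\nu_1<\epsilon$ for iSHA and p-iSHA.*

The proof also identifies cases in which the unmodified algorithms attain the printed constant (Appendix A.2).

**Corollary 3** (Recovering $\epsilon/2$)**.** *iSHA and p-iSHA satisfy $\nu_{\hat\imath}-\nu_1\le\epsilon/2$ under each of the following conditions:*

1. *$B\ge z(\epsilon/2)$;*
2. *$B\ge z(\epsilon)$ and $\ell_{i,t}\ge\nu_i$ for all $i,t$, as holds for non-increasing learning curves;*
3. *$B\ge z(\epsilon)$ and $\Delta_2\ge\epsilon/2$, in which case $\hat\imath=1$.*

### 6.2 Sharpness

Without such a condition, the constant in Theorem 2(2) cannot be lowered (Appendix A.3).

**Proposition 4** (Worst-Case Gap)**.** *Let $\epsilon>0$ and $\epsilon/2<g<\epsilon$. There are instances with $\eta=3$, $n=27$, $\tilde n=9$ and $z(\epsilon)=486$ on which iSHA and p-iSHA, run with a budget $B\ge z(\epsilon)$, return an arm with $\nu_{\hat\imath}-\nu_1=g$. Such instances exist with arbitrarily large $B$.*

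In particular, multiplying the threshold by a constant does not rescue Theorem 6.4 of [S]. The faulty step is the second of the three closing cases in Part I of its proof. It claims that every arm of $S_{k+1}\cup C_{k+1}$ is $\epsilon/2$-optimal when arm 1 is eliminated at rung $k$. This is true for $S_{k+1}$, but the arms of $C_{k+1}$ advance whether or not they beat arm 1.

## 7 Conclusion and Future Work

The returned arm is linked to the best arm by at most two comparisons, each with error at most $\epsilon/2$. One comparison suffices when each pool after the first contains only the arms just selected. Otherwise, both errors can occur. The pull counts in [S] are unaffected. Its guarantee for incremental Hyperband (Theorem 6.8) invokes Theorem 6.4 and is not re-examined here. How nested iSHA compares with iSHA in practice remains to be tested.

## References

[S] *iSHA: Incremental Successive Halving for Hyperparameter Optimization with Budget Constraints.* Manuscript.

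J. Brandt, M. Wever, D. Iliadis, V. Bengs, and E. Hüllermeier. Iterative Deepening Hyperband. arXiv:2302.00511, 2023.

J. Brandt, M. Wever, V. Bengs, and E. Hüllermeier. Best arm identification with retroactively increased sampling budget for more resource-efficient HPO. *IJCAI*, pp. 3742–3750, 2024.

K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016. Theorem numbers follow arXiv:1502.07943.

Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research*, 18:1–52, 2018.

## A Proofs

### A.1 Proof of Theorem 2

Among the $q_k$ consecutive integers $\tilde n_k+1,\dots,n_k$, exactly $q_{k+1}$ are multiples of $\eta$. Hence $q_{k+1}\le q_k<\eta(q_{k+1}+1)$, and likewise for $n_k$. By Assumption 1(a), all $S_k$ are therefore nonempty. Moreover,

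$$
|S_k|<\eta\,(|S_{k+1}|+1)\qquad\text{whenever } r_k<R, \tag{3}
$$

where the case $k=s$ follows from Assumption 1(b). If $\hat\imath=1$ there is nothing to prove, so suppose $\hat\imath\ne1$.

**Step 1: The rung at which arm 1 is eliminated.** Let $k$ satisfy $1\in A_k\setminus A_{k+1}$. By (2), every arm of $S_{k+1}$ beats arm 1 at rung $k$. Let $i$ be the largest index in $S_{k+1}$, so that $i\ge|S_{k+1}|+1$. Then $r_k\ge\tau_i$. This is clear if $r_k\ge R$, and otherwise Assumption 1(c), $B\ge z(\epsilon)$ and (3) give

$$
r_k\ \ge\ \frac{\eta\, i\,(1+\tau_i)}{|S_k|}-1\ \ge\ \tau_i .
$$

Thus $\gamma(t)\le\max\{\epsilon/4,\Delta_i/2\}$ for all $t\ge r_k$. But $\gamma(r_k)>\Delta_i/2$ by (1), so the maximum equals $\epsilon/4$. Using (1) again,

$$
\gamma(r_j)\le\epsilon/4\quad\text{for all } j\ge k,
\qquad
\Delta_w<\epsilon/2\quad\text{for all } w\in S_{k+1}. \tag{4}
$$

For d-iSHA and nested iSHA, we have $\hat\imath\in A_{k+1}=S_{k+1}$. This proves part 1.

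**Step 2: At most one further comparison.** For iSHA and p-iSHA, we show that

$$
\hat\imath\in S_{k+1},\qquad\text{or}\qquad \hat\imath\prec_j w\ \text{ for some } w\in S_{k+1}\text{ and some } j>k. \tag{5}
$$

By (1) and (4), this gives $\Delta_{\hat\imath}<\epsilon/2+\epsilon/2$, which is part 2.

Put $T_j=S_j\setminus C_j$. If $T_{k+1}\supseteq\dots\supseteq T_{s+1}=\{\hat\imath\}$, then $\hat\imath\in S_{k+1}$. Otherwise, take the first $j>k$ for which there is an arm $c\in T_{j+1}\setminus T_j$. Then $T_j\subseteq S_{k+1}$. Since $c\in A_j=T_j\cup C_j$, we have $c\in C_j\setminus C_{j+1}$. The earlier run thus rejected $c$ at rung $j$, so every arm of $C_{j+1}$ beats $c$ there.

Next, $|T_{j+1}|\le q_j\le|T_j|$. The second inequality is immediate from the table. For the first, if $j=s$ then $|T_{j+1}|=1\le q_s$. If $j<s$, then $|T_{j+1}|=q_{j+1}\le q_j$. The equality holds by definition for iSHA, and for p-iSHA because selecting $c$ forces $C_{j+1}\subseteq S_{j+1}$.

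Since $c$ enters and the size does not grow, there is an arm $w\in T_j\setminus T_{j+1}$. As $w\notin C_j$, it lies in the pool $P_j$ and is not selected. Hence every arm of $S_{j+1}$, including $c$, beats $w$ at rung $j$. By transitivity, so does every arm of $C_{j+1}$. Since $\hat\imath\in S_{j+1}\cup C_{j+1}$, this proves (5). $\square$

*Remark on ties.* If arm 1 may lose ties, define $\gamma^{-1}$ with $\gamma(u)<x$ in place of $\gamma(u)\le x$. Step 1 then gives $\Delta_i/2\le\gamma(r_k)<\max\{\epsilon/4,\Delta_i/2\}$, so (4) and the rest of the proof remain valid.

### A.2 Proof of Corollary 3

Part 1 is Theorem 2 applied with $\epsilon/2$.

For part 2, suppose $\hat\imath\neq1$ and let $k$ be as in Step 1. If $a\prec_j b$ with $j\ge k$, then (4) gives

$$\nu_a\le\ell_{a,r_j}\le\ell_{b,r_j}\le\nu_b+\epsilon/4.$$

By (5), at most two such comparisons lead from $\hat\imath$ to arm 1.

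For part 3, if $\hat\imath\ne1$, then (4) provides an arm $w\ne1$ with $\Delta_w<\epsilon/2$. This contradicts $\Delta_2\ge\epsilon/2$. $\square$

### A.3 Proof of Proposition 4

Put $a=g/2$, so that $\epsilon/4<a<\epsilon/2$. Take $s=2$, an integer $r\ge9$, resources $(r_0,r_1,r_2)=(r,3r,9r)$ and $R=9r$. Then

$$
(n_k)=(27,9,3),\qquad(\tilde n_k)=(9,3,1),\qquad(q_k)=(18,6,2).
$$

Define the losses as follows.

| Arms | $t\le r$ | $r<t<R$ | $t\ge R$ (the value $\nu_i$) |
|---|---|---|---|
| arm $1$ (new) | $\epsilon/4$ | $0$ | $0$ |
| middle arms $2,\dots,18$ (new) | $a-\epsilon/4$ | $a+\epsilon/4$ | $a$ |
| old arms $19,\dots,27$ (the set $C_0$) | $2a$ | $2a-\epsilon/4$ | $2a$ |

We can take $\gamma(t)=\epsilon/4$ for $t<R$. Every $\tau_i$ then equals $1$, and $z(\epsilon)=3\cdot3\cdot27\cdot2=486$.

Let $B=54r$ for iSHA and $B=81r$ for p-iSHA. In both cases,

$$
B=\sum_{k=0}^{2}|S_k|\,r_k\ge486
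\qquad\text{and}\qquad
r_k=\frac{B}{|S_k|\lceil\log_3 27\rceil},
$$

so Assumption 1 holds. Also $n=\eta\tilde n$, and the last step of the pseudocode in [S] keeps exactly $\lfloor n/\eta^{s+1}\rfloor=1$ arm.

At rung 0, we have $a-\epsilon/4<\epsilon/4<2a$. Both algorithms therefore fill $S_1$ with middle arms, and arm 1 is eliminated. The three old arms of $C_1$ stay alive.

At rung 1, we have $2a-\epsilon/4<a+\epsilon/4$, so the old arms beat the middle arms. iSHA selects the two arms of $C_1\setminus C_2$, and p-iSHA selects all three arms of $C_1$. In both cases $A_2=C_1$. The returned arm is therefore old and has gap $2a=g$. $\square$
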